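\documentclass[12pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Gumbel Law\\ for Gaussian Laplacian Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Laplacian $L$ of an $n\times n$ symmetric matrix with independent standard Gaussian entries above the diagonal, a short proof is given that the largest eigenvalue has Gumbel fluctuations. This law was stated by Arenas-Velilla and P\'erez-Abreu with incorrect normalizing constants. Campbell, Luh and O'Rourke proved it with the correct constants by resolvent methods. We show directly that the largest eigenvalue of $L/\sqrt n$ exceeds its largest diagonal entry by an amount asymptotic, in probability, to $1/\sqrt{2\log n}$. The lower bound uses one test vector, and the upper bound uses one Gaussian comparison. The argument extends to any fixed number of largest eigenvalues.
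\end{abstract}

\section{Introduction}

Random Laplacian matrices arise in the study of random graphs and of semidefinite relaxations. In $\mathbb Z_2$ Synchronization with Gaussian noise, for instance, exact recovery is certified by a bound on the largest eigenvalue of such a matrix \cite{Ban}. The first order behavior of this eigenvalue goes back to Bryc, Dembo and Jiang \cite{BDJ} and Ding and Jiang \cite{DJ}. Here we are concerned with its fluctuations.

For the Gaussian Orthogonal Ensemble (GOE), the fluctuations of the largest eigenvalue follow a Tracy--Widom law \cite{TW}. For the associated Laplacian they follow the Gumbel law, like the maximum of independent Gaussian variables. Our purpose is to give a short proof of the second fact.

Throughout, $X=(X_{ij})$ is an $n\times n$ real symmetric matrix, $n\ge 2$, whose entries $X_{ij}$, $i<j$, are independent standard Gaussian random variables. Its \textit{Laplacian matrix} is
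\begin{equation}\label{laplacian}
L=D_X-X,\qquad D_X=\operatorname{diag}\Big(\sum_{j=1}^n X_{1j},\dots,\sum_{j=1}^n X_{nj}\Big).
\end{equation}
We write $G(x)=\exp(-e^{-x})$ for the Gumbel distribution function, and
\begin{equation}\label{constants}
a_n=\sqrt{2\log n},\qquad b_n=a_n-\frac{\log\log n+\log 4\pi}{2a_n}.
\end{equation}
The result, Theorem \ref{main} below, is that
\begin{equation}\label{result}
a_n\left(\frac{\lmax(L)}{\sqrt{n-1}}-b_n-\frac1{a_n}\right)\longrightarrow G\qquad\text{in distribution.}
\end{equation}
A Gumbel law for $\lmax(L)$ is the main theorem of Arenas-Velilla and P\'erez-Abreu \cite[Theorem 4]{AP}. \emph{That statement is false with the constants printed there.} We prove the corrected statement \eqref{result}, under the same hypotheses. It is due to Campbell, Luh and O'Rourke \cite{CLO1}, and our contribution is the proof.

Section 2 explains the correction, reviews the earlier proofs, and states the three classical Gaussian facts on which the proof of \eqref{result} relies. Section 3 treats the diagonal of $L$. Section 4 contains a lower and an upper bound for $\lmax(L)$, and Section 5 shows that they match. Section 6, which is not needed for \eqref{result}, extends the argument to the $k$ largest eigenvalues for fixed $k$.

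\section{On earlier results and classical tools}

\subsection{The normalizing constants}

Theorem 4 of \cite{AP} asserts a Gumbel limit for
\begin{equation}\label{printed}
\frac{a_n}{\sqrt2}\left(\frac{\lmax(L)}{\sqrt{n-1}}-\sqrt2\,b_n\sqrt{\frac{n-2}{n-1}}\right).
\end{equation}
However, $\lmax(L)/(a_n\sqrt n)\to1$ in probability, by \cite[Theorem 1]{DJ} or by Theorem \ref{main} below. Hence \eqref{printed} divided by $\log n$ tends to $\sqrt2-2$, and \eqref{printed} itself tends to $-\infty$, in probability. The proof in \cite{AP} uses an upper bound on $\lmax(L)-\sqrt2\max_iL_{ii}$ as a bound on the absolute value of this difference. The correct centering, including the term $1/a_n$ that separates the largest eigenvalue from the largest diagonal entry, was found in \cite{CLO1}.

\subsection{The existing proofs}

We know of two proofs of \eqref{result}. The first \cite{CLO1} uses an identity in distribution of Huang and Landon \cite{HL} and a perturbation argument to replace $L$ by a GOE matrix plus an independent diagonal matrix. It then studies the resolvent of that model at distance $n^{-1/4}$ from the real axis. The second \cite{CLO2}, by the same authors, derives a self-consistent equation and a local law for the Stieltjes transform of the Laplacian itself. Both papers treat the $k$ largest eigenvalues. The second also covers sub-Gaussian entries, which we do not.

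The proof below uses no resolvent, no local law and no information on the limiting spectral distribution. It also does not need to decouple $D_X$ from $X$.

\subsection{Three facts about Gaussian variables}

Let $g_0,g_1,g_2,\dots$ be independent standard Gaussian random variables.

\begin{enumerate}
\item[(A)] \textit{Gaussian maxima} \cite[Theorem 1.5.3]{LLR}. The variable $a_n(\max_{1\le i\le n}g_i-b_n)$ converges in distribution to $G$.

\item[(B)] \textit{The Sudakov--Fernique inequality} \cite{Vit}, \cite[Theorem 1.2]{Cha}. Let $(U_t)$ and $(V_t)$ be centered Gaussian processes with continuous paths on a compact metric space, and let $f$ be a continuous non-random function on that space. If $\E(U_s-U_t)^2\le\E(V_s-V_t)^2$ for all $s,t$, then
\[
\E\max_t\,(U_t+f(t))\le\E\max_t\,(V_t+f(t)).
\]
The statement in \cite{Cha} is for finite index sets. This form follows by monotone convergence along a countable dense subset.

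\item[(C)] \textit{The Poincar\'e inequality} \cite[Section 3.7]{BLM}. If $F:\mathbb R^N\to\mathbb R$ is $K$-Lipschitz for the Euclidean norm, then $\Var F(g_1,\dots,g_N)\le K^2$.
\end{enumerate}

An event holds \textit{with high probability} (w.h.p.) if its probability tends to one. We write $Y_n=O_P(c_n)$ if $Y_n/c_n$ is bounded in probability, and $Y_n=o_P(1)$ if $Y_n\to0$ in probability. Maxima of error terms are always estimated by
\begin{equation}\label{maxsum}
\E\max_i|Y_i|^r\le\sum_i\E|Y_i|^r .
\end{equation}

\section{Limiting law for the largest row sum}

The diagonal of $X$ cancels in \eqref{laplacian}. We may therefore take the $X_{ii}$ to be centered Gaussian variables of variance two, independent of each other and of the remaining entries, so that $X$ is a GOE matrix. Put
\[
W=\frac X{\sqrt n},\qquad d_i=\sum_{j=1}^nW_{ij},\qquad M=\max_id_i,\qquad
H=\frac L{\sqrt n}=\operatorname{diag}(d_1,\dots,d_n)-W .
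\]
Since $\sum_i\E W_{ii}^4=12/n$, the row sums are close to the diagonal entries of $H$:
\begin{equation}\label{diag}
\max_i|H_{ii}-d_i|=\max_i|W_{ii}|=O_P(n^{-1/4}).
\end{equation}
Part (a) of the next result is thus equivalent to \cite[Proposition 4]{AP}. We prove it by the standard representation of equally correlated Gaussian variables.

\begin{prop}\label{rows}
\begin{enumerate}
\item[(a)] The variable $a_n(M-b_n)$ converges in distribution to $G$. In particular, $M=a_n+o_P(1)$.
\item[(b)] With high probability, at most $a_n^{-8}n$ indices $i$ satisfy $d_i>\sqrt{a_n}$.
\end{enumerate}
\end{prop}

\begin{proof}
The centered Gaussian vector $(d_i)$ has covariances $\E d_id_j=\mathbf 1_{\{i=j\}}+1/n$. Hence
\begin{equation}\label{repr}
(d_i)_{1\le i\le n}\quad\text{has the same law as}\quad(g_i+g_0/\sqrt n)_{1\le i\le n}.
\end{equation}
Part (a) follows from (A), since $a_n/\sqrt n\to0$ and $a_n-b_n\to0$. Next, $\Var d_i\le2$ gives $\mathbb P(d_i>\sqrt{a_n})\le e^{-a_n/4}$. By Markov's inequality, the event in (b) fails with probability at most $a_n^8e^{-a_n/4}$, which tends to zero.
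\end{proof}

\section{Non-asymptotic bounds for the largest eigenvalue}

The following picture motivates the two bounds, although it is not used in their proofs. If a constant $\theta>1$ is added to one diagonal entry of $-W$, the largest eigenvalue moves to about $\theta+1/\theta$; see \cite{FP}. By Proposition \ref{rows}, all but a small fraction of the $d_i$ are far below $M$. One therefore expects $\lmax(H)$ to be close to $M+1/M$.

\subsection{The lower bound}

Testing $H$ on the coordinate vector $e_i$ gives $\lmax(H)\ge H_{ii}$. To gain the next term we test $H$ on its own column $He_i$. This is one step of the power method, in the spirit of F\"uredi and Koml\'os \cite{FK}. Write
\[
He_i=m_ie_i+w_i,\qquad m_i=H_{ii},\qquad p_i=\|w_i\|^2,\qquad q_i=\ip{w_i}{Hw_i}.
\]
The vector $w_i$ has $i$-th coordinate $0$, and $j$-th coordinate $-X_{ij}/\sqrt n$ for $j\ne i$.

\begin{prop}\label{lower}
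Almost surely, for every $i$,
\begin{equation}\label{lowerbound}
\lmax(H)\ge m_i+\frac{m_ip_i+q_i}{m_i^2+p_i}.
\end{equation}
Moreover, $\E\max_i(p_i-1)^4\le C/n$ for an absolute constant $C$, and $\E\max_iq_i^2\le8$.
\end{prop}

\begin{proof}
Let $v=He_i$. Since $(H-m_i)e_i=w_i$ is orthogonal to $e_i$,
\begin{equation}\label{rayleigh}
\|v\|^2=m_i^2+p_i,\qquad \ip v{(H-m_i)v}=2m_ip_i+(q_i-m_ip_i)=m_ip_i+q_i .
\end{equation}
As $p_i>0$ almost surely, this proves \eqref{lowerbound}.

The variable $n(p_i-1)+1=\sum_{j\ne i}(X_{ij}^2-1)$ is a sum of centered i.i.d.\ terms, so its fourth moment is $O(n^2)$. Thus $\E(p_i-1)^4\le C/n^2$, and we apply \eqref{maxsum}.

For $q_i$ we use the identity
\begin{equation}\label{form}
\ip x{Ly}=\sum_{r<s}X_{rs}(x_r-x_s)(y_r-y_s),\qquad x,y\in\mathbb R^n,
\end{equation}
which gives
\[
n^{3/2}q_i=\sum_{r\ne i}X_{ir}^3+\sum_{\substack{r<s\\ r,s\ne i}}X_{rs}(X_{ir}-X_{is})^2 .
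\]
These $\binom n2$ terms are orthogonal in $L^2$. Indeed, those of the first sum are independent and centered, and each term of the second sum has a centered factor $X_{rs}$ that occurs nowhere else. Their second moments are $15$ and $12$, respectively. Hence $\E q_i^2\le15\binom n2n^{-3}\le8/n$, and we apply \eqref{maxsum} again.
\end{proof}

\subsection{The upper bound}

The matrix $W$ and the row sums $d_i$ are dependent. We avoid this difficulty by retaining one piece of information about the row sums: outside some small set of indices, they lie at least $\beta$ below $M$. We then maximize over all small sets, which leaves a function of $W$ with an explicit non-random penalty. For $\beta,\delta>0$, let
\begin{equation}\label{defZ}
Z_{\beta,\delta}=\max_{v,S}\Big(-\ip v{Wv}-\beta\sum_{i\notin S}v_i^2\Big),
\end{equation}
where $v$ runs over the unit sphere of $\mathbb R^n$ and $S$ over the subsets of $\{1,\dots,n\}$ with $|S|\le\delta n$.

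\begin{prop}\label{upper}
Let $\beta,\delta>0$. On the event that at most $\delta n$ indices satisfy $d_i>M-\beta$,
\begin{equation}\label{upperbound}
\lmax(H)\le M+Z_{\beta,\delta}.
\end{equation}
Moreover,
\begin{equation}\label{moments}
\E Z_{\beta,\delta}\le\frac1\beta+3\delta^{1/4}\qquad\text{and}\qquad\Var Z_{\beta,\delta}\le\frac2n .
\end{equation}
\end{prop}

\begin{proof}
With $S=\{i:d_i>M-\beta\}$, every unit vector $v$ satisfies $\sum_id_iv_i^2\le M-\beta\sum_{i\notin S}v_i^2$. This gives \eqref{upperbound}.

Let $g=(g_1,\dots,g_n)$, let $u,v$ be unit vectors, and put $\rho=\ip uv$. Then
\[
\E\ip u{Wu}\ip v{Wv}=\frac2n\sum_iu_i^2v_i^2+\frac4n\sum_{i<j}u_iu_jv_iv_j=\frac{2\rho^2}n,
\]
and therefore
\[
\E\big(\ip u{Wu}-\ip v{Wv}\big)^2=\frac{4(1-\rho^2)}n\le\frac{8(1-\rho)}n
=\E\Big(\frac{2\ip gu}{\sqrt n}-\frac{2\ip gv}{\sqrt n}\Big)^2 .
\]
By (B), applied on the set of pairs $(v,S)$,
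\[
\E Z_{\beta,\delta}\le\E\max_{v,S}\bigg[\sum_{i\notin S}\Big(\frac{2g_iv_i}{\sqrt n}-\beta v_i^2\Big)+\sum_{i\in S}\frac{2g_iv_i}{\sqrt n}\bigg].
\]
Completing the square in each term bounds the first sum by $\frac1{\beta n}\sum_{i=1}^ng_i^2$, whose mean is $1/\beta$. Two applications of the Cauchy--Schwarz inequality bound the second sum by
\[
2\Big(\frac1n\sum_{i\in S}g_i^2\Big)^{1/2}\le2\Big(\frac\delta n\sum_{i=1}^ng_i^4\Big)^{1/4}.
\]
By Jensen's inequality, the right side has mean at most $2(3\delta)^{1/4}\le3\delta^{1/4}$. Neither final bound depends on $(v,S)$, so the first part of \eqref{moments} follows.

Finally, $Z_{\beta,\delta}$ is a maximum of affine functions of the independent standard Gaussian variables $X_{ij}$, $i<j$, and $X_{ii}/\sqrt2$. The gradient of each has squared norm $\Var\ip v{Wv}=2/n$. So $Z_{\beta,\delta}$ is $\sqrt{2/n}$-Lipschitz, and (C) gives the variance bound.
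\end{proof}

\begin{remark}
Comparing $\ip v{Wv}$ with $2\ip gv/\sqrt n$ is the classical way to prove $\E\lmax(W)\le2$; see \cite{DS}. Peng \cite{Pen} applied Gaussian comparison to low-rank deformations of the GOE. Collins and Yamagishi \cite{CY} used (B), with a non-random term $f$, to bound the spectral edge of matrix-valued GUE sums. Gaussian maxima over all small supports are familiar from compressed sensing \cite{RV}, and a count of the large diagonal entries also enters the resolvent proof in \cite{CLO2}. What we add is the observation that the single quantity \eqref{defZ} removes the dependence between $D_X$ and $X$ and still gives the sharp constant.
\end{remark}

\section{Gumbel law for the largest eigenvalue}

It remains to check that the two bounds agree on the scale $1/a_n$ of the fluctuations of $M$.

\begin{teo}\label{main}
Let $L$ be the Laplacian matrix of an $n\times n$ symmetric matrix with independent standard Gaussian entries above the diagonal, and let $a_n,b_n$ be given by \eqref{constants}. Then, as $n\to\infty$,
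\begin{equation}\label{shift}
a_n\,\frac{\lmax(L)-\max_iL_{ii}}{\sqrt n}\longrightarrow1\qquad\text{in probability,}
\end{equation}
and
\[
R_n=a_n\left(\frac{\lmax(L)}{\sqrt{n-1}}-b_n-\frac1{a_n}\right)
\]
converges in distribution to the Gumbel law $G(x)=\exp(-e^{-x})$.
\end{teo}

\begin{proof}
Apply Proposition \ref{lower} at an index $i$ with $d_i=M$. Its estimates are uniform in $i$, so at this random index $p_i=1+o_P(1)$ and $q_i=O_P(1)$. By \eqref{diag} and Proposition \ref{rows}(a), we also have $m_i=M+O_P(n^{-1/4})=a_n+o_P(1)$. Hence \eqref{lowerbound} gives
\[
a_n(\lmax(H)-M)\ge1-o_P(1).
\]

Now apply Proposition \ref{upper} with $\delta=a_n^{-8}$ and $\beta=a_n-2\sqrt{a_n}$, which is positive for large $n$. By Proposition \ref{rows}(a), $M-\beta\ge\sqrt{a_n}$ w.h.p. By Proposition \ref{rows}(b), the bound \eqref{upperbound} therefore holds w.h.p. Moreover, \eqref{moments} and Chebyshev's inequality give
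\begin{equation}\label{Zsmall}
a_nZ_{\beta,\delta}\le\frac{a_n}\beta+\frac3{a_n}+O_P\Big(\frac{a_n}{\sqrt n}\Big)=1+o_P(1).
\end{equation}

Together, the two bounds show that $a_n(\lmax(H)-M)\to1$ in probability. In view of \eqref{diag}, this is \eqref{shift}. It also gives
\[
a_n\Big(\lmax(H)-b_n-\frac1{a_n}\Big)=a_n(M-b_n)+o_P(1),
\]
which converges in distribution to $G$ by Proposition \ref{rows}(a). Finally, $R_n$ differs from the left side by $a_n\lmax(H)\big(\sqrt{n/(n-1)}-1\big)=O_P(a_n^2/n)$.
\end{proof}

\begin{remark}
Multiplying the centering by the factor $\sqrt{(n-2)/(n-1)}$ used in \cite{AP} changes $R_n$ by $O(a_n^2/n)$, so it does not affect the limit. The block diagonal case considered in \cite{AP} also follows. If a matrix has a fixed number $k$ of independent $n\times n$ diagonal blocks distributed as $L$, then its largest eigenvalue, normalized as in $R_n$, has limiting distribution function $G(x)^k=\exp(-ke^{-x})$.
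\end{remark}

\section{Limiting law for the $k$ largest eigenvalues}

The same two bounds give the joint law found in \cite[Theorem 1.4]{CLO1}. Let $\lambda_k(H)$ be the $k$-th largest eigenvalue of $H$, and $d_{(k)}$ the $k$-th largest of the $d_i$. We need the classical extension of (A) to order statistics \cite[Chapter 2]{LLR}, \cite[Proposition 3.21]{Res}: for fixed $k$, the $k$ largest of the numbers $a_n(g_i-b_n)$, $1\le i\le n$, converge jointly in distribution to the $k$ largest points of a Poisson process $\Pi$ on $\mathbb R$ with intensity $e^{-x}dx$. By \eqref{repr}, the same holds for the numbers $a_n(d_i-b_n)$.

\begin{teo}
Let $L$ be as in Theorem \ref{main}, let $H=L/\sqrt n$, and fix $k\ge1$. Then the vector $\big(a_n(\lambda_j(H)-b_n-1/a_n)\big)_{1\le j\le k}$ converges in distribution to the $k$ largest points of $\Pi$, in decreasing order.
\end{teo}

\begin{proof}
It suffices to show that $a_n(\lambda_k(H)-d_{(k)})\to1$ in probability for each fixed $k$. Write $\mu=d_{(k)}$, so that $\mu=a_n+o_P(1)$.

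For the upper bound, take $\beta$ and $\delta$ as in the proof of Theorem \ref{main}. As there, the set $S=\{i:d_i>\mu-\beta\}$ has at most $\delta n$ elements w.h.p. A unit vector $v$ that vanishes at the indices of the $k-1$ largest row sums satisfies $\sum_id_iv_i^2\le\mu-\beta\sum_{i\notin S}v_i^2$. The Courant--Fischer theorem gives $\lambda_k(H)\le\mu+Z_{\beta,\delta}$ w.h.p., and \eqref{Zsmall} applies.

For the lower bound we test $H$ on $k$ of its columns. The cross terms are controlled by
\begin{equation}\label{cross}
\max_{i\ne j}\big(|H_{ij}|+|\ip{w_i}{w_j}|\big)=O_P(n^{-1/6}),\qquad
\max_{i\ne j}|\ip{w_i}{Hw_j}|=O_P(1).
\end{equation}
The first estimate follows from \eqref{maxsum}, since $H_{ij}$ and $\ip{w_i}{w_j}=\frac1n\sum_{r\ne i,j}X_{ir}X_{jr}$ have sixth moments $O(n^{-3})$. For the second, \eqref{form} gives
\[
n^{3/2}\ip{w_i}{Hw_j}=\sum_{r<s}X_{rs}Y_{rs},
\]
where each $Y_{rs}$ depends only on rows $i$ and $j$ of $X$, and is a product of two centered Gaussian variables of variance at most two. Fewer than $2n$ pairs $\{r,s\}$ meet $\{i,j\}$, so their contribution has fourth moment $O(n^4)$ by Minkowski's inequality. Given rows $i$ and $j$, the sum over the other pairs is a centered Gaussian variable of variance at most $\sum Y_{rs}^2$. Its fourth moment is thus at most $3\E(\sum Y_{rs}^2)^2=O(n^4)$. Hence $\E\ip{w_i}{Hw_j}^4=O(n^{-2})$, and \eqref{maxsum} completes the proof of \eqref{cross}.

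Let $I$ be the set of indices of the $k$ largest row sums, and write $h_i=He_i$. For $i\in I$ we have $m_i=a_n+o_P(1)$, $m_i\ge\mu-O_P(n^{-1/4})$, $p_i=1+O_P(n^{-1/4})$ and $q_i=O_P(1)$. So \eqref{rayleigh} gives
\[
\|h_i\|^2=a_n^2(1+o_P(1)),\qquad\ip{h_i}{(H-\mu)h_i}\ge a_n-O_P(1).
\]
For distinct $i,j\in I$, \eqref{cross} gives
\begin{align*}
\ip{h_i}{h_j}&=(m_i+m_j)H_{ij}+\ip{w_i}{w_j}=O_P(a_nn^{-1/6}),\\
\ip{h_i}{Hh_j}&=(m_i^2+m_im_j+m_j^2)H_{ij}+(m_i+m_j)\ip{w_i}{w_j}+\ip{w_i}{Hw_j}=O_P(1).
\end{align*}
Since $k$ is fixed, it follows that, uniformly over $v=\sum_{i\in I}c_ih_i$ with $\sum c_i^2=1$,
\[
\|v\|^2=a_n^2(1+o_P(1)),\qquad\ip v{(H-\mu)v}\ge a_n-O_P(1).
\]
In particular, the vectors $h_i$, $i\in I$, span a space of dimension $k$ w.h.p. The Courant--Fischer theorem now gives $a_n(\lambda_k(H)-\mu)\ge1-o_P(1)$.
\end{proof}

\end{document}
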